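# Projective Conformal Selection: Exact FDR Control with Few Model Fits, and the Worst-Case Tradeoff between Fits and Power

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many model fits are needed to use the same labels for both training and calibration in conformal selection. We propose Projective Conformal Selection (ProjCS), whose held-out sets are hyperplanes of a finite projective space. Under exchangeability, it controls the false discovery rate (FDR) in finite samples for every learner, without imputing test labels. It calibrates on all labels, while each fit omits only about a fraction $\varepsilon$ of them. When the fits recover a common score, it returns the same set as an oracle that knows this score. This takes $O(1/\varepsilon)$ fits, or $O(1/\varepsilon^2)$ if the score is recovered only outside the training sample.

We then determine, up to universal constants, the fraction of the oracle's median number of true discoveries that a valid black-box procedure can guarantee with $B$ fits. The result holds for large samples, in the worst case over test sizes and FDR levels. For learners that recover the score except with probability $\delta\le1/4$, the fraction is $\min\{1,B\varepsilon,\varepsilon/\delta\}$. For learners that recover it only out of sample, and non-adaptive fits, it is $\min\{B\varepsilon,1/\log(e+1/(B\varepsilon^2))\}$.

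**Keywords:** Conformal inference, FDR control, data reuse, cross-fitting, finite geometry, lower bounds.

## 1 Introduction

Conformal selection (Jin and Candès, 2023b) uses labeled data $\{(X_i,Y_i)\}_{i=1}^n$ to pick, from $m$ unlabeled test units, those whose responses exceed given thresholds. Call unit $i$ a *hit* if $Y_i>c_i$ and *null* otherwise. The selection set $\mathcal S\subseteq[m]$ must obey

$$
\mathrm{FDR}:=\mathbb E\left[\frac{\#\{j\in\mathcal S:Y_{n+j}\le c_{n+j}\}}{1\vee|\mathcal S|}\right]\le q .
$$

The labels have two jobs: training a score and calibrating it. These jobs compete most when hits are rare. With $n_2$ calibration labels, split conformal selection (SCS) cannot return a nonempty set of fewer than $m/\{q(n_2+1)\}$ units, however good the score is.

Bai and Jin (2024) showed that labels can do both jobs without loss of validity. Their OptCS-Full procedure re-encodes the responses and trains with the test points imputed as nulls. This dilutes the training signal, and their least diluted variant costs $m(n+1)$ fits. They compare these variants empirically with an oracle that has $n$ training labels and $n$ further calibration labels, and they describe that oracle as unachievable.

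We ask when a valid procedure with only $n$ labels can match such an oracle, and how many fits it needs.

**Contributions.**

- **Exact FDR control from few fits.** Section 3 introduces ProjCS. It is valid for every learner under exchangeability (Theorem 1). It trains only on genuine labeled records, and its number of fits does not depend on $n$ or $m$.
- **Oracle power for consistent learners.** ProjCS returns the oracle's set when the fits recover a fixed score. A finite-sample oracle inequality covers approximate recovery, under an anti-concentration condition on the score (Theorem 2).
- **The optimal tradeoff.** Section 4 gives matching upper and lower bounds on worst-case power in a black-box model (Theorem 3). For learners that fail with constant probability, no amount of refitting or imputation improves on a randomized single split by more than a constant factor. For learners that memorize their training data, non-adaptive procedures need quadratically more fits than for learners that do not.

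| Method | Fits | Labeled records per fit | Calibration size | Imputed records per fit |
|---|---|---|---|---|
| SCS | $1$ | $n-n_2$ | $n_2$ | $0$ |
| OptCS-Full-Non-LOO | $1$ | $n$ | $n$ | $m$ |
| OptCS-Full | $n+m$ | $\ge n-1$ | $n$ | $\ge m-1$ |
| OptCS-Full-sep | $m(n+1)$ | $\ge n-1$ | $n$ | $\le1$ |
| ProjCS-Plane | $b+1$ | $\ge n-n/b$ | $n$ | $0$ |
| ProjCS-Solid | $b^2+b+1$ | $\ge n-n/b$ | $n$ | $0$ |

*Table 1. Procedures with finite-sample FDR control. Here $b$ is a prime power, and $n$ is large relative to $b$.*

**Choosing a variant.** ProjCS-Plane suits learners whose in-sample and out-of-sample predictions are close. ProjCS-Solid uses only out-of-sample predictions, so it also suits interpolating learners.

## 2 Preliminaries

### 2.1 Recap: Conformal selection

Write $Z_i=(X_i,Y_i)$, and treat the threshold $c_i$ as part of $X_i$. The first $n_1$ labeled records are *preparatory* and are used only for training. The other $n_2=n-n_1$ are *calibration* records. The main case is $n_1=0$.

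**Assumption 1.** For each $j\in[m]$, the records $(Z_{n_1+1},\dots,Z_n,Z_{n+j})$ are exchangeable given the preparatory data and $\{X_{n+l}\}_{l\ne j}$.

A *learner* $\mathcal A$ maps a sequence of records, and possibly a random seed, to a score $f:\mathcal X\to\mathbb R$. Small scores are promising. The learner need not be symmetric, and it may include any tuning or model selection on its input.

Let $\mathcal N$ index the null calibration records. For a fixed $f$, SCS with the clipped score applies the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995) to

$$
p_j=\frac{1+\#\{i\in\mathcal N:f(X_i)\le f(X_{n+j})\}}{n_2+1}.
$$

We call the numerator the *rank* of unit $j$. The *oracle set* $\mathcal O_q(f)$ is the output at level $q$ when $f$ is given and all $n$ labels are used for calibration.

We allow any BH level $\alpha>0$ and use two standard facts. If BH selects $R$ units, their p-values are at most $\alpha R/m$. Conversely, any $R$ units with p-values at most $\alpha R/m$ are all selected.

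### 2.2 Challenges in cross-fitting

A natural attempt is to split the labels into folds, score each fold with a model trained on the others, and run BH on the pooled scores. Two things go wrong.

1. *The test point is special.* Every fit omits it, while each calibration point is omitted once. The scores are therefore not exchangeable.
2. *The selection size is not invariant.* Swapping the test point with a calibration point changes the models. It can then change the number of selections, which is the denominator of the FDR.

We address the first problem by holding out every pair of points together. We address the second with an observable upper bound on the selection size after any swap.

### 2.3 Related work

**Data reuse in conformal multiple testing.** Following Bates et al. (2023), several methods obtain finite-sample FDR control by treating test and calibration points symmetrically during score construction (Marandon et al., 2024; Liang et al., 2024; Bai and Jin, 2024; Lee et al., 2025; Huo et al., 2025). Gui et al. (2025) instead release calibration labels gradually. Cross-validated anomaly detectors are studied by Hennhöfer and Preisach (2024). Lee and Zhang (2025) avoid refitting by using known stability bounds for the learner. We know of no earlier matching bounds on the number of fits in conformal selection.

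**Cross-validated prediction.** Our conservative p-values follow the jackknife-minmax idea of Barber et al. (2021); see also Vovk (2015). Embedding the observed fits in a larger symmetric family is the proof strategy of Barber et al. (2021) and Kim et al. (2020). Block designs were used for cross-validation by Shao (1993). Projective planes were used as small intersecting set systems by Maekawa (1985).

**Pruning.** Our last step adapts conditional calibration (Fithian and Lei, 2022) and homogeneous pruning (Jin and Candès, 2023a). Unlike the auxiliary selection size in OptCS, ours is not permutation invariant.

**Black-box lower bounds.** Kim and Barber (2023) and Luo and Barber (2024) study the limits of black-box tests of stability and performance. Like them, we construct learners that a wrapper cannot tell apart. Our constructions also use the link between missing mass and singletons (Good, 1953).

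## 3 Projective Conformal Selection

### 3.1 General procedure

Fix a prime power $b$ and a dimension $d\in\{2,3\}$. The *points* of the projective space are the one-dimensional subspaces of $\mathbb F_b^{d+1}$, and its *hyperplanes* are the $d$-dimensional subspaces. Put $B_d=1+b+\dots+b^{d-1}$. Elementary linear algebra gives three facts:

- There are $bB_d+1$ points.
- Each hyperplane contains $B_d$ points, and each point lies on $B_d$ hyperplanes.
- Any $d$ points lie on a common hyperplane.

All randomization below is independent of the data.

**Step 1: Fits.** Create $n_2+1$ ordered *seats* and allot them to the points as evenly as possible. Choose a *vacant seat* $v$ uniformly at random. Place the calibration records, in order, in the other seats.

For each hyperplane $H$ through the point of $v$, train a score $f_H$. Its training set is the preparatory data followed by the records seated off $H$.

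This takes $B_d$ fits. Each omits at most $n_2B_d/(bB_d+1)+B_d-1$ records, which is at most $n_2/b$ once $n_2\ge(bB_d)^2$.

**Step 2: P-values.** Give each calibration or test unit an *envelope* $[L_i,U_i]$, from its smallest to its largest fitted score. Test units use all $B_d$ fits. For calibration units there are two variants:

- **ProjCS-Plane** takes $d=2$ and uses all the fits.
- **ProjCS-Solid** takes $d=3$ and uses only the fits that omitted the unit.

Define *conservative* and *liberal* p-values by

$$
\overline p_j=\frac{1+\#\{i\in\mathcal N:L_i\le U_{n+j}\}}{n_2+1},\qquad
\underline p_j=\frac{1+\#\{i\in\mathcal N:U_i\le L_{n+j}\}}{n_2+1}.
$$

**Step 3: Multiple testing.** At level $\alpha$, let $\mathcal S^-$ be the BH set of the conservative p-values, and let $R^-=|\mathcal S^-|$. Let $R^+\ge R^-$ be the size of the BH set of the liberal p-values. Draw $\xi\sim\mathrm{Unif}[0,1]$. Return $\mathcal S=\mathcal S^-$ if $\xi R^+\le R^-$, and $\mathcal S=\varnothing$ otherwise.

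### 3.2 Theoretical guarantee

**Theorem 1.** Under Assumption 1, for every learner and every $\alpha>0$, both variants of ProjCS obey $\mathrm{FDR}\le\alpha$.

Moreover, $\mathbb P(\overline p_j\le t,\ Y_{n+j}\le c_{n+j})\le t$ for all $t\ge0$. This last bound also holds for $d=2$ when calibration envelopes use only the fits that omitted the unit.

The proof is in Appendix A.1. The idea is to put test record $j$ in the vacant seat and consider all $n_2+1$ seats that could have been the vacant one. Any two of the resulting runs share a fit, so their envelopes overlap. Hence the liberal count in one run bounds the conservative count in another. This comparison replaces permutation invariance.

### 3.3 Power for consistent learners

**Theorem 2.** Let the data be i.i.d., let $n_2=n$, and fix a score $f$. Suppose that, with probability at least $1-\delta$, every envelope satisfies $[L_i,U_i]\subseteq[f(X_i)-\Delta,f(X_i)+\Delta]$.

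(a) If $\Delta=0$, then ProjCS at level $q$ returns exactly $\mathcal O_q(f)$ with probability at least $1-\delta$.

(b) In general, let $0<\eta\le1$ and $0<\omega\le\eta^2$, and suppose that

$$
\mathbb P\{u-2\Delta\le f(X)<u\}\le\omega\,\big[\mathbb P\{f(X)<u\}+1/m\big]\quad\text{for all }u. \tag{1}
$$

Run ProjCS at level $\alpha=qe^{-\eta W}$, where $W\sim\mathrm{Unif}[0,1]$ is independent. Then $\mathrm{FDR}\le q$. For a universal constant $C$, with probability at least $1-\delta-C(\omega/\eta^2)^{1/3}\log(n+m)$,

$$
|\mathcal S\cap\mathcal O_{qe^{-3\eta}}(f)|\ge e^{-\eta}\,|\mathcal O_{qe^{-3\eta}}(f)|.
$$

The proof is in Appendix A.2. The procedure does not need to know $f$, $\Delta$, $\delta$ or $\omega$. The loss is relative to the oracle's selection size, so the bound stays informative when hits are rare.

**Example.** Let $Y=X^\top\beta$ with $0.8n$ standard Gaussian features and $\beta\neq0$. Fix $q$, let $m/n\to\infty$, and choose a threshold that makes the hit probability $2/(qn)$. Least squares recovers $f(x)=-x^\top\beta$ from $0.8n$ records. ProjCS-Plane with $b=5$ uses six fits and selects every hit with probability tending to one.

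A split that gives the learner $0.8n$ records has a minimum selection size of about $2.5$ times the number of hits. Any nonempty selection then has false discovery proportion at least $3/5-o_P(1)$. By FDR control, SCS selects nothing with probability at least $1-5q/3-o(1)$. This minimum-size argument follows Mary and Roquain (2022) and Choi (2026).

## 4 The optimal computation–power tradeoff

### 4.1 Black-box procedures

In this section the data are i.i.d. and the thresholds are zero. A *$B$-fit procedure* sees the labeled responses and makes at most $B$ calls to the learner. A call is any finite list of pairs $(i,y)$ with $i\in[n+m]$ and $y\in\mathbb R$. The learner trains on the records $(X_i,y)$, and the procedure receives the fitted scores of all $n+m$ units. It has no other access to the features.

Procedures may randomize, impute test labels and re-encode responses. The model thus includes every method in Table 1. A procedure is *non-adaptive* if it chooses all calls before seeing any score. It is *valid* if $\mathrm{FDR}\le q$ for every distribution and every learner.

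Fix $\varepsilon\in(0,1/2]$ and put $\ell=\lfloor\varepsilon n\rfloor$. We consider two classes of instances $(P,\mathcal A,f)$. Each condition concerns training on $s$ i.i.d. records from $P$, and must hold whenever $n-\ell\le s\le n$.

- $\mathcal I_\delta$: the learner returns $f$ with probability at least $1-\delta$.
- $\mathcal I^{\rm out}$: the fitted score almost surely agrees with $f$ at an independent $X$. Its values at the training features are unrestricted.

Let $\mathrm{TD}(\mathcal S)$ be the number of selected hits. Let $M$ be the oracle's median number of true discoveries, that is, the largest integer with $\mathbb P\{\mathrm{TD}(\mathcal O_q(f))\ge M\}\ge1/2$. A procedure *retains the fraction* $\kappa$ on a class if $\mathbb E\,\mathrm{TD}(\mathcal S)\ge\kappa M$ for every instance in the class.

To define $\kappa^*(\varepsilon,\delta,B)$, take the supremum of the fractions retained on $\mathcal I_\delta$ by valid $B$-fit procedures. Then take the infimum over $(m,q)$ and the limit inferior as $n\to\infty$. Define $\kappa^{\rm out}(\varepsilon,B)$ in the same way for non-adaptive procedures on $\mathcal I^{\rm out}$.

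### 4.2 Matching upper and lower bounds

Write $\asymp$ for equality up to universal positive constants.

**Theorem 3.** For all $\varepsilon\in(0,1/2]$, $\delta\in[0,1/4]$ and integers $B\ge1$, with $\varepsilon/0=\infty$,

$$
\text{(a)}\quad \kappa^*(\varepsilon,\delta,B)\asymp\min\Big\{1,\ B\varepsilon,\ \frac{\varepsilon}{\delta}\Big\},
$$

$$
\text{(b)}\quad \kappa^{\rm out}(\varepsilon,B)\asymp\min\Big\{B\varepsilon,\ \frac1{\log\big(e+1/(B\varepsilon^2)\big)}\Big\}.
$$

Both rates are attained by non-adaptive procedures built from ProjCS and SCS. The converse in (a) also covers adaptive procedures.

The proof is in Appendices A.3–A.5.

Part (a) says that each fit is worth about $\varepsilon n$ calibration labels, until either all labels are used or $B$ reaches $1/\delta$. At $\delta=1/4$, the optimal fraction has order $\varepsilon$ for every $B$, and a randomized single split attains it. So some reliability assumption, like the one in Theorem 2, is necessary.

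Part (b) shows that giving every label an out-of-sample score is not enough. With $B\asymp1/\varepsilon$ fits, as in ordinary cross-validation, every valid non-adaptive procedure loses a factor of order $\log(1/\varepsilon)$ on some instance. Retaining a constant fraction takes order $1/\varepsilon^2$ fits, which is what ProjCS-Solid uses.

For exact reproduction of the oracle, there is also a finite-sample bound with a nearly sharp constant.

**Proposition 4.** Let $q\in(0,1)$ and $m=q(n+1)$. If a valid $B$-fit procedure returns $\mathcal O_q(f)$ almost surely on every instance of $\mathcal I_0$, then $B\ell\ge(1-q)(n+1)$.

The proof is in Appendix A.6. For $\varepsilon=1/b$ with $b$ a prime power, at least $(1-q)b$ fits are therefore necessary. For large $n$, the $b+1$ fits of ProjCS-Plane suffice.

**Remark (Scope).** The converses in Theorem 3 are proved when $qn$, $m/(qn)$ and $n/m$ are all large, which requires a small $q$. Their hard learners ignore imputed and re-encoded records. For a learner that can use such records, OptCS may be cheaper and more powerful. We do not determine the optimal rate for adaptive procedures on $\mathcal I^{\rm out}$, and we report no experiments.

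## A Technical proofs

### A.1 Proof of Theorem 1

Integrating over $\xi$, with $0/0=0$, gives

$$
\mathrm{FDR}=\sum_{j=1}^m\mathbb E\left[\frac{\mathbf 1\{j\in\mathcal S^-,\ Y_{n+j}\le c_{n+j}\}}{R^+}\right]. \tag{2}
$$

Fix $j$ and put $Z_{n+j}$ in the vacant seat. Condition on the resulting array of $n_2+1$ records, the preparatory data, the other test features, and one seed for each hyperplane. By Assumption 1, $v$ is still uniform.

These variables determine $f_H$ for every hyperplane $H$. Let *run $w$* be the computation that occurs if $v=w$. In it, the record in seat $w$ plays test unit $j$. Write $\mathcal S^-(w)$, $R^\pm(w)$ and $[L_z^w,U_z^w]$ for the quantities of run $w$, where $z$ is a seat or one of the other test units.

**Envelopes overlap.** For all seats $u,w$ and every $z$,

$$
L_z^u\le U_z^w. \tag{3}
$$

To see this, choose a hyperplane through the points of $u$ and $w$. For ProjCS-Solid, if $z$ is a seat, choose it through the point of $z$ as well. Its fitted score at $z$ belongs to both envelopes.

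**Counting.** Let $\mathcal W$ be the set of null seats $w$ with $j\in\mathcal S^-(w)$, and suppose it is nonempty. Let $w^*$ maximize $U_w^w$ over $\mathcal W$, and put $R=R^-(w^*)$. In run $w^*$, let $\tau$ be the largest upper endpoint among the units of $\mathcal S^-(w^*)$. Then $U_w^w\le\tau$ for all $w\in\mathcal W$. Define

$$
\mathcal C=\{\text{null seats }z:L_z^{w^*}\le\tau\}.
$$

By (3), $\mathcal W\subseteq\mathcal C$. Since $w^*\in\mathcal C$, the selected unit that attains $\tau$ has conservative p-value $|\mathcal C|/(n_2+1)$. Hence

$$
|\mathcal C|/(n_2+1)\le\alpha R/m. \tag{4}
$$

**Comparing selection sizes.** Fix $w\in\mathcal W$. In run $w$, each of the $R$ indices in $\mathcal S^-(w^*)$ has lower endpoint at most $\tau$. For index $j$, this follows from $L_w^w\le U_w^w\le\tau$. For the others, it follows from (3).

By (3) again, every null seat $z\ne w$ with $U_z^w\le\tau$ lies in $\mathcal C\setminus\{w\}$. So these $R$ indices have liberal p-values at most $|\mathcal C|/(n_2+1)$ in run $w$. By (4), $R^+(w)\ge R$.

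The conditional expectation of the $j$-th term in (2) is therefore

$$
\frac1{n_2+1}\sum_{w\in\mathcal W}\frac1{R^+(w)}\le\frac{|\mathcal C|}{(n_2+1)R}\le\frac\alpha m .
$$

Summing over $j$ proves FDR control.

**Marginal validity.** Now let $\mathcal W$ be the null seats whose runs give $\overline p_j\le t$, and choose $w^*$ as before. For $w\in\mathcal W$, we have $L_w^{w^*}\le U_w^w\le U_{w^*}^{w^*}$. The first inequality needs only a hyperplane through the points of $w$ and $w^*$, whose fit omits both seats. It therefore holds in all the stated cases. The conservative rank of $j$ in run $w^*$ is thus at least $|\mathcal W|$, so $|\mathcal W|\le t(n_2+1)$. ∎

### A.2 Proof of Theorem 2

If every envelope equals $\{f(X_i)\}$, both sets of p-values equal the oracle's. Then $R^-=R^+$, which proves (a).

For (b), FDR control follows from Theorem 1 after conditioning on $W$. Put $\theta=(\omega\eta)^{1/3}\le\eta$ and $R(\alpha)=|\mathcal O_\alpha(f)|$. Let $T(u)=\#\{j:f(X_{n+j})<u\}$.

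Let $u_k$ be the $k$-th smallest value of $f$ among the labeled nulls, with $u_k=\infty$ if there are fewer than $k$. A test unit has oracle rank at most $k$ exactly when its value of $f$ is below $u_k$. On the envelope event:

- A test unit with $f<u_k-2\Delta$ has conservative rank at most $k$.
- A test unit with liberal rank at most $k$ has $f<u_k+2\Delta$.

**A good event.** Fix $u$ with $G=\mathbb P\{f(X)<u\}>0$. By (1),

$$
\mathbb E\left[\frac{T(u)-T(u-2\Delta)}{1\vee T(u)}\right]\le\min\{1,mG\}\,\omega\Big(1+\frac1{mG}\Big)\le2\omega .
$$

Since $1-e^{-\theta}\ge\theta/2$, Markov's inequality gives $\mathbb P\{T(u-2\Delta)<e^{-\theta}T(u)\}\le4\omega/\theta$. The same bound is trivial if $G=0$ or $u=\infty$.

Let $\mathcal K=\{\lfloor e^{i\theta}\rfloor\wedge(n+1):i\ge0\}$. It has at most $2+\log(n+1)/\theta$ elements. Every $k\in[n+1]$ has some $k'\in\mathcal K$ with $k\le k'\le e^\theta k$. The $u_k$ are independent of the test data. So, except with probability $8\omega|\mathcal K|/\theta$,

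$$
T(u_k-2\Delta)\ge e^{-\theta}T(u_k),\qquad T(u_k)\ge e^{-\theta}T(u_k+2\Delta)\qquad\text{for all }k\in\mathcal K .
$$

Work on this event and the envelope event. Neither depends on $W$ or $\xi$.

**The conservative set.** Suppose $\mathcal O_{\alpha e^{-2\theta}}(f)$ is nonempty, with largest rank $k$. The set $A=\{j:f(X_{n+j})<u_{k'}-2\Delta\}$ has size at least $e^{-\theta}R(\alpha e^{-2\theta})$. Its conservative ranks are at most

$$
k'\le e^\theta\,\alpha e^{-2\theta}(n+1)R(\alpha e^{-2\theta})/m\le\alpha(n+1)|A|/m .
$$

Hence $A\subseteq\mathcal S^-$. The set $A$ and all oracle sets are initial segments in the ordering by $f$. Since $qe^{-3\eta}\le\alpha e^{-2\theta}$, the set $A$ contains at least a fraction $e^{-\theta}\ge e^{-\eta}$ of $\mathcal O_{qe^{-3\eta}}(f)$.

**The liberal count.** Suppose $R^+>0$, and let $k$ be the largest selected liberal rank. Then $R^+\le T(u_{k'}+2\Delta)\le e^\theta T(u_{k'})$. Consequently $k'\le\alpha e^{2\theta}(n+1)T(u_{k'})/m$, which gives $R^+\le e^\theta R(\alpha e^{2\theta})$.

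**The last step.** We may assume $\mathcal O_{qe^{-3\eta}}(f)\neq\varnothing$. The function $g(t)=\log(1\vee R(e^t))$ is nondecreasing and takes values in $[0,\log m]$. Step 3 discards $\mathcal S^-$ with conditional probability

$$
1-R^-/R^+\le\log(R^+/R^-)\le2\theta+g(\log\alpha+2\theta)-g(\log\alpha-2\theta).
$$

As $\log\alpha$ is uniform on an interval of length $\eta$, the right side averages to at most $2\theta+4\theta\log(m)/\eta$. Adding the failure probabilities and using $\omega/\theta^2=\theta/\eta=(\omega/\eta^2)^{1/3}$ completes the proof. ∎

### A.3 Proof of Theorem 3: achievability

Fix $(\varepsilon,\delta,B)$ and let $n$ be large. The bounds below hold for every $(m,q)$.

**Designs within budget.** Given $B'\ge3$ fits, use the plane with $b$ the largest power of two not exceeding $B'-1$. Calibrate on $n_2=\min\{n,b\ell\}$ records. Given $B'\le2$ fits, use SCS with $n_2=\ell$. In both cases each fit omits at most $\ell$ records, and

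$$
n_2\ge\min\{n,B'\ell/3\}.
$$

Similarly, given $B\ge7$ fits, use ProjCS-Solid with $b$ the largest power of two such that $b^2+b+1\le B$. Use SCS if $B\le6$. This gives a calibration size

$$
n_3\ge\min\{n,\sqrt B\,\ell/3\}.
$$

**Part (a).** Take $B'=\min\{B,\lfloor1/(4\delta)\rfloor\}$. Run the first design at level $\alpha=q(n+1)/(n_2+1)$, and keep its output with probability $q/\alpha$. This procedure is valid.

With probability at least $3/4$, every fit equals $f$. Removing calibration records cannot increase a rank, so the set before the coin flip then contains $\mathcal O_q(f)$. With probability at least $1/4$, this happens and the oracle makes at least $M$ true discoveries. The retained fraction is at least $(n_2+1)/\{4(n+1)\}$, which has the required order.

**Part (b).** Take $B'=B$, and put $a=(n+1)/(n_2+1)$ and $k_0=(n+1)/(n_3+1)$. Consider the following rules, each with a uniformly random calibration subset.

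- $\Pi_0$ runs the second design at level $3q$.
- $\Pi_K$ is defined for each power of two $K\in[2,2k_0]$. It computes conservative p-values from the first design, using only held-out calibration scores. It forms the set
$$
\Big\{j:\overline p_j\le\frac1{n_2+1}+\frac{2K}{n+1}\Big\}.
$$
It returns this set if its size is at least $mK/\{2q(n+1)\}$, and returns $\varnothing$ otherwise.

By Theorem 1, their FDRs are at most $3q$ and $2q(a/K+2)$, respectively. These bounds sum to at most $\rho q$, where

$$
\rho=3+2a+4\log_2(2k_0).
$$

Choose one rule, each with probability $1/\rho$, and return $\varnothing$ with the remaining probability. This procedure is valid and non-adaptive.

On $\mathcal I^{\rm out}$, all the scores used equal those of $f$. Condition on data with $\mathcal O=\mathcal O_q(f)\ne\varnothing$. Let $N$ count the labeled nulls whose scores are at most the largest score in $\mathcal O$. Then $k:=q(n+1)|\mathcal O|/m\ge1+N$.

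By Markov's inequality, a random calibration subset of size $n'$ contains at most $2Nn'/n$ of these nulls with probability at least $1/2$. On that event, every unit of $\mathcal O$ has p-value at most

$$
\frac1{n'+1}+\frac{2k}{n+1}.
$$

If $k\ge k_0$ and $n'=n_3$, this is at most $3q|\mathcal O|/m$, so $\Pi_0$ selects all of $\mathcal O$. If $k<k_0$, the rule $\Pi_K$ with $K/2\le k<K$ does so. Hence

$$
\mathbb E\,\mathrm{TD}(\mathcal S)\ge\mathbb E\,\mathrm{TD}(\mathcal O)/(2\rho)\ge M/(4\rho).
$$

Finally, $\rho$ is at most a universal constant times $1/(B\varepsilon)+\log(e+1/(B\varepsilon^2))$. ∎

### A.4 Proof of Theorem 3(a): converse

**Form of the instances.** Let $X=(\Theta,\sigma)$, where $\Theta$ is one of finitely many *classes* and $\sigma\sim\mathrm{Unif}(0,1)$ is independent. Put $Y=\sigma$ in hit classes and $Y=-\sigma$ in null classes. A null *background* class receives all unassigned probability.

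Each learner first discards duplicates and records that violate this relation between $X$ and $Y$. If fewer than $n-\ell$ records remain, it returns a constant. The fitted scores will carry no information about the values of $\sigma$, so a procedure cannot guess a test response. Almost surely, then, each informative call trains on the labeled sample minus an *omitted set* of size at most $\ell$.

**Asymptotic regime.** Take any sequence with $qn\to\infty$, $r:=m/(qn)\to\infty$ and $m/n\to0$. One example is $q=n^{-2/3}$ and $m=\lfloor n^{2/3}\rfloor$. All other parameters stay fixed.

The number of test units in a hit class of mass $g/(qn)$, divided by $r$, tends to $g$ in $L^1$. Null classes other than the background have mass $O(1/n)$ and are called *rare*.

Consider a valid procedure that retains the fraction $\kappa$. By permuting the test indices at random, we may assume that it treats them symmetrically. Let $D$ count the selected hits among test units $2,\dots,m$. Let $Q$ be the event that none of these $m-1$ units is rare, so that $\mathbb P(Q)\to1$.

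If test unit 1 is a selected null, the false discovery proportion is at least $1/(1+D)$. The events "$j$ is the only rare test unit" are disjoint. Therefore, in every instance,

$$
q\ge m\,\mathbb E\left[\mathbf 1\{\text{unit 1 is rare}\}\,\mathbf 1_Q\,\frac{\mathbf 1\{1\in\mathcal S\}}{1+D}\right]. \tag{5}
$$

A rare class of mass $\lambda/n$ enters (5) with weight $m\lambda/n=q\lambda r$.

**The bound $1$.** For the rest of A.4, use one hit class of mass $2/(qn)$. Put $f=0$ on hits and $f=1$ on nulls. The oracle selects all hits with probability tending to one, so $M=(2+o(1))r$. On any such instance in $\mathcal I_\delta$,

$$
\mathbb P(1\in\mathcal S\mid\text{unit 1 is a hit})\ge\kappa(1-o(1)). \tag{6}
$$

In particular, $\kappa\le1+o(1)$. Also, $1+D\le(2+o_P(1))r$.

**The bound $B\varepsilon$.** In the reference instance, the learner returns $f$. In a second instance, move mass $\lambda/n$ from the background to a *hidden* null class. The learner gives a hidden unit score $1$ if it is in the training set and score $0$ otherwise. All other scores follow $f$.

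Run the procedure on the reference instance, given that test unit 1 is a hit. Then relabel that unit as hidden. Mark each other null as hidden independently, with probability $(\lambda/n)/(1-2/(qn))$. This produces the second instance, given that unit 1 is hidden.

The reference run omits at most $B\ell$ labeled units in its informative calls. If none of these and no other test unit is marked, the two runs coincide, even when the calls are adaptive. Given the reference run, this has probability at least $e^{-\lambda B\varepsilon}-o(1)$. By (5) and (6),

$$
1\ge\lambda e^{-\lambda B\varepsilon}\kappa/2-o(1).
$$

Taking $\lambda=1/(B\varepsilon)$ gives $\kappa\le2eB\varepsilon+o(1)$.

**The bound $\varepsilon/\delta$.** Let $\delta>0$, $\lambda=1/\varepsilon$ and $K=\lfloor\delta e^{\lambda(1-\varepsilon)}\rfloor$. The reference instance now has $K$ rare classes, each of mass $\lambda/n$. The learner gives score $0$ to hits and to rare classes absent from its training set. It gives score $1$ elsewhere. It fails to return $f$ with probability at most $Ke^{-\lambda(1-\varepsilon)}\le\delta$, so (6) applies.

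The second instance is the same, but with $K+1$ rare classes. Condition on unit 1 belonging to a given rare class. With probability $e^{-\lambda}+o(1)$, that class has no labeled record. Unit 1 then receives score $0$ in every informative call, just as a hit would.

Given this event, and after renaming classes, the other data are within total variation $o(1)$ of the reference instance. Indeed, the conditioning multiplies the labeled class probabilities by $1+O(1/n)$, and the non-background classes have total mass $o(1)$. Summing (5) over the $K+1$ classes gives

$$
1\ge(K+1)\lambda e^{-\lambda}\kappa/2-o(1)\ge\frac{\delta\kappa}{2e\varepsilon}-o(1).
$$

This argument places no limit on the number of calls. ∎

### A.5 Proof of Theorem 3(b): converse

Keep the conventions of A.4. Since $\mathcal I_0\subseteq\mathcal I^{\rm out}$, we already have $\kappa\le\min\{1,2eB\varepsilon\}+o(1)$. Put

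$$
J=\lfloor\log_{32}(1/(B\varepsilon^2))\rfloor .
$$

It remains to show that $\kappa\le C/J+o(1)$ when $J$ exceeds a universal constant. We build one adversarial instance that imitates $J$ different reference instances. Each imitation will cost FDR of order $q\kappa$.

For $1\le s\le h\le J$, set

$$
g_s=16\cdot2^s,\qquad \lambda_{h,s}=J4^s2^{-h},\qquad \lambda_h=\sum_{s\le h}\lambda_{h,s},\qquad K_h=\Big\lfloor\frac{e^{\lambda_h}}{2J}\Big\rfloor,\qquad \mu=J^2g_J^2 .
$$

Then $J2^h\le\lambda_h\le2J2^h$ and $1/(4J)\le K_he^{-\lambda_h}\le1/(2J)$. Since $K_h/(e^{\lambda_h}-1)\le1/J$, we also have

$$
\nu_s:=\sum_{h\ge s}\frac{K_h\lambda_{h,s}}{e^{\lambda_h}-1}\le2^{s+1}.
$$

**The instances.** For each $s\in[J]$, every instance has a hit class $s$ of mass $g_s/(qn)$ and a null *noise* class $s$ of mass $\mu/n$. Every learner gives score $J+1$ to its training features. Outside the training set, hit class $s$ receives score $s$. Nulls receive score $J+1$ unless stated otherwise below.

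- *Reference instance $\mathsf R_h$, for $h\in[J]$.* For each $s\in[J]$, there is also a null *stray* class of mass $\nu_s/n$, with out-of-sample score $s$. Noise class $s$ has out-of-sample score $s$ if $s>h$. This instance belongs to $\mathcal I^{\rm out}$.
- *Adversarial instance $\mathsf A$.* For each $h$, there are $K_h$ *zones* of type $h$. Such a zone consists of null *cells* $s=1,\dots,h$, with masses $\lambda_{h,s}/n$. A zone is *empty* in a fit if it has no training record. Cell $s$ of an empty zone receives score $s$. Noise class $s$ has out-of-sample score $s$ if some zone of type less than $s$ is empty.

**Step 1: What power requires under $\mathsf R_h$.** Let $x_s$ be the number of selected hits of class $s$, divided by $r$. Put $y=\sum_{s\le h}x_s$ and $y'=\sum_{s>h}x_s$.

We may restrict to the event that each hit class $s$ has at most $2g_sr$ test units. This changes the expectations below by $o(1)$. On this event, $\sum_{t\le s}x_t\le4g_s$ for every $s$.

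The number of labeled nulls with $f\le h$ has mean at most $4\cdot2^h$. It is less than $12\cdot2^h$ with probability at least $2/3$. In that case, with probability tending to one, the oracle selects all $(16+o_P(1))2^hr$ hits of class $h$. So $M\ge(g_h-o(1))r$, and

$$
\mathbb E[y+y']\ge\kappa g_h-o(1).
$$

For $s>h$, a test unit in noise class $s$ is indistinguishable from one in hit class $s$. Each is selected with probability $\mathbb E x_s/g_s$. Applying (5) to these noise classes gives $1\ge\mu\,\mathbb E y'/(4g_J^2)-o(1)$, that is,

$$
\mathbb E y'\le4/J^2+o(1).
$$

Define the bounded statistic

$$
\psi=\frac{\mathbf 1\{1\in\mathcal S\}}{1+(1+D)/r}\in[0,1].
$$

Let $\psi_{h,s}$ be its mean under $\mathsf R_h$, given that unit 1 is in hit class $s$. By symmetry, $g_s\psi_{h,s}=\mathbb E[x_s/(1+y+y')]$.

Put $\Sigma=\sum_{s\le h}2^sx_s$. Then $\Sigma\ge2y$, and

$$
64\,\Sigma\ge\sum_{s\le h}x_s\sum_{t\le s}x_t\ge y^2/2 .
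$$

Hence $\Sigma\ge y(1+y)/129$. Using $(1+y)/(1+y+y')\ge1-y'$ and $y\le4g_h$, we obtain

$$
\sum_{s\le h}\lambda_{h,s}\psi_{h,s}
=\frac J{g_h}\,\mathbb E\Big[\frac{\Sigma}{1+y+y'}\Big]
\ge\frac{J\,\mathbb E[y-4g_hy']}{129\,g_h}-o(1)
\ge\frac J{129}\Big(\kappa-\frac{20}{J^2}\Big)-o(1). \tag{7}
$$

**Step 2: Coupling the data.** Under $\mathsf A$, fix a zone $z$ of type $h$ and a cell $s\le h$. Let $E_z$ be the event that $z$ is the only zone with no labeled record.

The labeled counts in the rare classes converge in total variation to independent Poisson variables. Since $\sum_hK_he^{-\lambda_h}\le1/2$,

$$
e^{-\lambda_h}/2-o(1)\le\mathbb P(E_z)\le e^{-\lambda_h}. \tag{8}
$$

Condition on $E_z$ and on test unit 1 lying in cell $s$ of $z$. Call a labeled record *lone* if it is the only labeled record in its zone. In the limit, the zones other than $z$ are independent. One of type $h'$ has a lone record in cell $t$ with probability $\lambda_{h',t}/(e^{\lambda_{h'}}-1)$. Its total probability of having a lone record is at most $\bar\pi:=2J/(e^{2J}-1)$.

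We use Le Cam's (1960) coupling: a Bernoulli($\pi$) count and a Poisson($\pi$) count can be made equal except with probability at most $\pi^2$. Apply it zone by zone, with common cell indices. Allow a further error $\bar\pi$ for the missing contribution of $z$. The counts of lone records by cell are then within total variation

$$
\bar\pi\sum_t\nu_t+\bar\pi+o(1)\le5\bar\pi2^J+o(1)
$$

of the counts of stray records under $\mathsf R_h$.

Match lone records with stray records, and treat the other zone records as background. Noise records, hits and the other test units can be matched with probability $1-o(1)$, as in A.4. Match test unit 1 with a hit of class $s$. On this coupling the labeled responses agree. With a common seed, a non-adaptive procedure therefore makes the same calls in both instances.

**Step 3: Coupling the scores.** The scores returned by a call agree unless its omitted set contains one of the following:

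1. all records of a zone that has at least two labeled records;
2. both a lone record and a noise record.

Indeed, suppose neither occurs. Then the empty zones are $z$ and the zones of omitted lone records. Each omitted lone record receives the score of its matching stray record, and other zone records receive $J+1$. If a noise record is omitted, then $z$ is the only empty zone, so that record is scored as in $\mathsf R_h$. Test unit 1 always receives score $s$.

Given the responses, the seed and the rare counts, the rare records occupy uniformly random positions among the $(1-o_P(1))n$ labeled nulls. The omitted sets are already fixed by non-adaptivity. So $k$ specified rare records all lie in a given omitted set with probability at most $\varepsilon^k+o(1)$.

For large $J$, we have $\varepsilon\lambda_{h'}\le32^{-J/2}\cdot2J2^J\le1$. In the limit, the first possibility has probability at most

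$$
\sum_{h'}K_{h'}\frac{e^{\varepsilon\lambda_{h'}}-1-\varepsilon\lambda_{h'}}{e^{\lambda_{h'}}-1}\le4J^24^J\varepsilon^2 .
$$

The second has probability at most $\varepsilon^2J\mu\sum_t\nu_t\le1024J^38^J\varepsilon^2$.

Sum over the $B$ calls and use $B\varepsilon^2\le32^{-J}$. The two runs coincide except with probability $\gamma+o(1)$, where

$$
\gamma=5\bar\pi2^J+1028J^34^{-J}.
$$

Since $e^2>4$, we have $2^{J+1}\gamma\le1$ for large $J$.

**Step 4: Adding the costs.** Note that $\mathbf 1\{1\in\mathcal S\}/(1+D)\ge\psi/r$. Apply (5) under $\mathsf A$, summing over zones and cells. By (7), (8) and the coupling,

$$
\begin{aligned}
1&\ge\sum_{h}\ \sum_{z\text{ of type }h}\mathbb P(E_z)\sum_{s\le h}\lambda_{h,s}(\psi_{h,s}-\gamma)-o(1)\\
&\ge\sum_h\frac1{8J}\cdot\frac J{129}\Big(\kappa-\frac{20}{J^2}\Big)-\frac\gamma{2J}\sum_h\lambda_h-o(1)\\
&\ge\frac J{1032}\Big(\kappa-\frac{20}{J^2}\Big)-2^{J+1}\gamma-o(1).
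\end{aligned}
$$

Thus $\kappa\le2064/J+20/J^2+o(1)$. ∎

### A.6 Proof of Proposition 4

Use the form of instances in A.4, with two null classes: the background and a hidden class of mass $\mu\in(0,1)$. Add an independent feature $V\sim\mathrm{Unif}(0,1)$.

The reference learner returns $f=-1$ on the hidden class and $f=V$ elsewhere. The adversarial learner does the same, except that it returns $V$ on its training features.

Run the procedure on the reference instance, given that no labeled unit is hidden. This event has positive probability, so the output is almost surely $\mathcal O_q(f)$.

If some test unit is hidden, its p-value is $1/(n+1)=q/m$, and the output is nonempty. Otherwise, the output is nonempty exactly when some initial segment of the pooled score ordering contains more test units than labeled units. By the ballot theorem, this has probability $m/(n+1)=q$.

Now mark each labeled unit as hidden independently with probability $\mu$, and switch to the adversarial learner. The run is unchanged if no omitted unit is marked. This has conditional probability at least $(1-\mu)^{B\ell}$. All units are null, so validity requires

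$$
q\ge(1-\mu)^{B\ell}\,\{1-(1-q)(1-\mu)^m\}.
$$

The two sides agree at $\mu=0$, so the derivative of the right side there cannot be positive. This gives $(1-q)m\le qB\ell$, which is the claim. ∎
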